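# The Largest Fenchel-Young Loss on a Convex Prior Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—The probability distribution (PD) learning framework of Qi, Gong and Li requires a loss that is minimized at the mean and convex in the prediction, and it confines predictions to a convex prior set $C$. This paper asks whether one such loss dominates all the others on a given $C$. First, we prove an upper bound valid on every convex body. Each such loss is at most an absolute constant times its one-bit range times an explicit divergence $D_C$, which integrates the distance to $C$ along the line through the target and the prediction. Second, we show that the bound is attained on spectrahedra, on sections of hyperbolicity cones, on smooth strongly convex bodies, and on their finite intersections. On a spectrahedron, the largest loss is generated by the von Neumann entropy. In particular, the Umegaki relative entropy dominates every convex proper score on quantum states. Finally, we exhibit a polygon with one accumulation point of vertices on which no largest loss exists.

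## I. Introduction

Cross-entropy is often justified by a domination property. Painsky and Wornell [1] proved that in binary classification, the regret of every smooth convex proper loss is at most a constant multiple of the Kullback-Leibler (KL) divergence. A model with small cross-entropy regret therefore has small regret for every loss in that class.

The PD learning framework [2] imposes the same two conditions on the loss, under the names expectation optimality and extended convexity. It adds a third ingredient, a convex set $C$ of prior knowledge, which becomes the domain of the function generating the loss. Changing $C$ changes the class of permitted losses, because convexity is now required only on $C$. This raises a question that, to our knowledge, has not been studied: *given the prior set $C$, which loss plays the role of cross-entropy?*

Restricting the usual cross-entropy to $C$ does not answer it. On a disk, even a mixture of log losses of arbitrary events is too weak, since it misses a logarithmic factor in the direction tangent to the boundary. The main difficulty is to prove that no permitted loss can gain more than this logarithm.

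Our contributions are as follows:

- We prove that, on every convex body, every permitted loss is bounded by one explicit divergence $D_C$ times a natural scale factor. The constant is absolute. No separability, symmetry or boundary regularity is assumed.
- We construct a permitted loss comparable to $D_C$, and hence a largest loss, on every spectrahedron, every bounded section of a hyperbolicity cone, every smooth strongly convex body, and their finite intersections.
- We deduce that, up to constant factors, the Umegaki relative entropy is the largest Bregman divergence on density matrices that is convex in its second argument.
- We show that some prior sets have no largest loss.

**Organization.** Section II discusses earlier work, and Section III collects notation and quoted results. Section IV formulates the problem. Section V gives the upper bound, and Section VI treats the existence of a largest loss. Section VII works out the Euclidean ball, and Section VIII concludes. Proofs are in the appendix.

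## II. Related work

*Convex proper losses.* Losses minimized at the mean are Bregman divergences [3], [4], and Fenchel-Young losses express them in dual coordinates [5]. Bauschke and Borwein [6] gave differential criteria for convexity in the second argument, and [7], [8] studied this property for proper losses. Our condition (5) is a criterion of this known kind.

*Domination.* The closest work is [1]. It proves domination by the KL divergence for smooth binary losses and for smooth separable Bregman divergences on a cube. For non-separable divergences it assumes a bound on the Hessian. We derive the corresponding bound from convexity alone, on arbitrary convex bodies.

*Quantum relative entropy.* Quantum proper scores are studied in [9]. The Umegaki relative entropy has been characterized through sufficiency [10] and through additivity [11]. Our characterization uses neither quantum channels nor tensor products. The divergence $D_C$ is modelled on Frenkel's integral formula [12]. What is new is that an integral of this form bounds every convex proper loss.

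*Barriers.* One of our constructions uses barriers with negative curvature [13]–[15]. Inequality (6) is an analogue of their long-step Hessian estimate. Lemma 5 is in the spirit of the bound of Nesterov and Nemirovskii [16], by which a barrier pays separately for independent facets meeting at a vertex.

## III. Preliminaries

### A. Notation

1. $C\subset\mathbb R^d$ is a compact convex set with nonempty interior $U$. A prior set inside a simplex is viewed in its affine hull. Unless stated otherwise, we translate so that $0\in U$, and $\|x\|_C=\inf\{\lambda>0:x\in\lambda C\}$ is the gauge of $C$.

2. For a differentiable convex function $\Phi$ on $U$,
$$S_\Phi(q,p)=\Phi(q)-\Phi(p)-\langle\nabla\Phi(p),q-p\rangle .\tag{1}$$
We extend $\Phi$ to $\partial C$ by limits along segments, and by $+\infty$ outside $C$. Its Hessian is denoted by $H$.

3. The Fenchel-Young loss is $d_\Phi(q,z)=\Phi(q)+\Phi^*(z)-\langle q,z\rangle$.

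4. We write $x_+=\max(x,0)$. For a Hermitian matrix $X$, its negative part is $X_-\succeq0$.

### B. Lemmas

We quote two published results.

**Lemma 1** (Frenkel [12]). *For matrices $X\succeq0$ and $Y\succ0$,*
$$\operatorname{tr}\big[X(\log X-\log Y)-X+Y\big]=\int_{\mathbb R}\frac{\operatorname{tr}\,(Y+t(X-Y))_-}{t^2\,|1-t|}\,dt .\tag{2}$$

**Lemma 2** ([13]–[16]). *Let $F$ be a logarithmically homogeneous self-concordant barrier on a regular cone $\mathcal K$. Suppose that $F$ has negative curvature, meaning $\nabla^3F(x)[k]\preceq0$ for all $k\in\mathcal K$. Then, for $x\in\operatorname{int}\mathcal K$:*

1. *$\nabla^2F(\lambda x)=\lambda^{-2}\nabla^2F(x)$ for $\lambda>0$;*
2. *$\nabla^2F(x+k)\preceq\nabla^2F(x)$ for $k\in\mathcal K$;*
3. *$\nabla^2F(x)[v,v]\le1$ implies $x\pm v\in\mathcal K$.*

*Every regular hyperbolicity cone has such a barrier.*

### C. Setting and basics

Given a feature $x$, the target $q_{\mathcal Y|x}$ lies in $C$, and a model $f_\theta$ predicts $p(x)=\nabla\Phi^*(f_\theta(x))$. When $p(x)\in U$, we have $d_\Phi(q,f_\theta(x))=S_\Phi(q,p(x))$. For interior predictions and an interior mean $q_{\mathcal Y}$, the distribution fitting error and the generalized mutual information of [2] are therefore
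$$\mathbb E_X\,S_\Phi(q_{\mathcal Y|X},p(X))\qquad\text{and}\qquad \mathrm{Ent}_\Phi(q_{\mathcal Y|X})=\mathbb E_X\,S_\Phi(q_{\mathcal Y|X},q_{\mathcal Y}).$$
We compare losses as functions of a target $q\in C$ and a prediction $p\in U$.

## IV. Admissible losses on a prior set

### A. Problem formulation

Expectation optimality leads to the form (1), so we start from that form and impose convexity.

**Definition 1.** A differentiable convex function $\Phi$ on $U$ is *admissible* if $S_\Phi(q,\cdot)$ is convex on $U$ for every $q\in U$.

**Definition 2.** An admissible $\Phi_0$ generates a *largest loss* on $C$ if, for every admissible $\Phi$, there is a constant $c_\Phi$ with $S_\Phi\le c_\Phi S_{\Phi_0}$.

A largest loss is unique up to constant factors. The framework of [2] asks for uniform convexity in the prediction, which is stronger than Definition 1. This does not affect whether a largest loss exists, because adding $|p|^2/2$ to an admissible generator increases the loss and makes it strongly convex.

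### B. Definitions of key terms

*One-bit range.* We measure the scale of a loss by
$$R(\Phi)=\sup_{q,q'\in U}\Big\{\tfrac12\Phi(q)+\tfrac12\Phi(q')-\Phi\big(\tfrac{q+q'}2\big)\Big\}.\tag{3}$$
This is the most generalized mutual information that a fair binary feature can carry. It equals $\log2$ for the negative Shannon and von Neumann entropies.

*Exterior metric and divergence.* Let $\delta_C(x)=(\|x\|_C-1)_+$. For $p\in U$ and $q\in C$, define
$$G_C(p,v)=2\int_{\mathbb R}\frac{\delta_C(p+tv)}{|t|^3}\,dt,\qquad D_C(q,p)=\int_{\mathbb R}\frac{\delta_C(p+t(q-p))}{t^2\,|1-t|}\,dt .\tag{4}$$
The function $\delta_C$ is comparable to the Euclidean distance to $C$. Moving the origin within $U$ therefore changes $G_C$ and $D_C$ only by bounded factors.

### C. Basic properties

**Lemma 3.**

1. *For a convex $C^3$ function on $U$, admissibility is equivalent to each of the following conditions, for all $p\in U$, $q\in C$ and $0<\lambda\le1$:*
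$$H(p)+\nabla^3\Phi(p)[p-q]\succeq0,\tag{5}$$
$$\lambda H(\lambda p+(1-\lambda)q)\preceq H(p).\tag{6}$$
2. *Every admissible $\Phi$ is $C^2$ and satisfies (6). It is a limit in $C^2_{\rm loc}$ of smooth admissible functions whose one-bit ranges are at most $R(\Phi)$.*
3. *For admissible $\Phi$, we have $H(p)\preceq H(0)/(1-\|p\|_C)$ and $R(\Phi)<\infty$. Moreover, $H(p)[v,v]\le4R(\Phi)$ whenever $p\pm v\in C$.*

The proof is in Appendix A. The next lemma, proved in Appendix B, relates $G_C$ to $D_C$ and to the widths of the dilates of $C$.

**Lemma 4.** *We have*
$$D_C(q,p)=\int_0^1(1-\lambda)\,G_C\big(p+\lambda(q-p),\,q-p\big)\,d\lambda .\tag{7}$$
*For $v\ne0$ and $s\ge0$, let $T(s)=\max\{t\ge0:\ p\pm tv\in(1+s)C\}$. Then*
$$\tfrac12G_C(p,v)\le\int_0^\infty T(s)^{-2}\,ds\le G_C(p,v).\tag{8}$$

## V. An upper bound for all admissible losses

### A. The planar estimate

The core of the paper is an estimate in two variables.

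**Proposition 1.** *Let $w:[0,1]\to(0,\infty)$ be nondecreasing. Let $\Omega$ be a planar convex body that contains $\{(t,s):0\le s\le1,\ |t|\le w(s)\}$ and has $(0,0)$ in its interior. Every admissible $\phi$ on $\Omega$ satisfies*
$$\phi_{tt}(0,0)\le K\,R(\phi)\int_0^1\frac{ds}{w(s)^2},\tag{9}$$
*where $K$ is an absolute constant.*

Appendix C contains the proof, whose idea is as follows. Convexity gives no pointwise bound on $\phi_{tts}$ of the size needed for (9), so $\phi_{tt}$ could in principle build up along a thin layer around the axis $t=0$. However, $s\,\phi_{ss}(0,s)$ is monotone and bounded, so its increments over dyadic scales have a finite sum. Where an increment is small, $\phi_{ts}$ varies little near the axis. We average $\phi_{tts}$ over a window whose width is tuned to the increment at each scale, and the finite sum pays for all the resulting errors.

### B. The general bound

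**Proposition 2** (Main result). *There is an absolute constant $K_0$ such that, for every convex body $C$ in every dimension and every admissible $\Phi$,*
$$H(p)[v,v]\le K_0R(\Phi)\,G_C(p,v),\qquad S_\Phi(q,p)\le K_0R(\Phi)\,D_C(q,p)\tag{10}$$
*for all $p\in U$, $q\in C$ and $v\in\mathbb R^d$.*

The proof is in Appendix D. The right-hand sides depend on the loss only through the number $R(\Phi)$. The rest is determined by how fast a line moves away from the prior set.

## VI. Existence of a largest loss

### A. Prior sets on which the bound is attained

We say that an admissible $\Phi_0$ *attains the bound* if $S_{\Phi_0}\ge cD_C$ for some $c>0$. By Proposition 2, such a function generates a largest loss.

**Proposition 3.** *The bound is attained in each of the following cases.*

1. *Let $C=\{p:L(p)\succeq0\}$, where $L$ is an affine map into the $m\times m$ Hermitian matrices with $L(0)=I$. Then $\Phi_L=\operatorname{tr}(L\log L)$ is admissible and*
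$$D_C\le S_{\Phi_L}\le mD_C.\tag{11}$$
2. *Let the cone over $\{1\}\times C$ carry a barrier $F$ as in Lemma 2, as every hyperbolicity cone does. Then $\Phi_F(p)=\int_0^1S_{F(1,\cdot)}(\lambda p,0)\,\lambda^{-2}d\lambda$ is admissible and $S_{\Phi_F}\ge D_C/2$.*
3. *Let $C=\{u\ge0\}$, where $u\in C^3(\mathbb R^d)$ has negative definite Hessian and $0<\max u\le1$. Then $u\log u-u+M|p|^2/2$ attains the bound for all large $M$.*
4. *If $\Phi_1$ and $\Phi_2$ attain the bound on $C_1$ and $C_2$, and the interiors of these sets meet, then $\Phi_1+\Phi_2$ attains it on $C_1\cap C_2$.*

The proof is in Appendix E. Combining (10) with (11) and taking expectations gives the following consequence for PD learning.

**Corollary 1.** *Let $C$ be as in Case 1. For every admissible $\Phi$, every data distribution with targets in $C$, and every predictor with values in $U$,*
$$\mathbb E_XS_\Phi(q_{\mathcal Y|X},p(X))\le K_0R(\Phi)\,\mathbb E_XS_{\Phi_L}(q_{\mathcal Y|X},p(X)).$$
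*If $q_{\mathcal Y}\in U$, then also $\mathrm{Ent}_\Phi(q_{\mathcal Y|X})\le K_0R(\Phi)\,\mathrm{Ent}_{\Phi_L}(q_{\mathcal Y|X})$.*

Thus, when the prior knowledge is a linear matrix inequality, a single loss controls the fitting error of all admissible losses. For $n\times n$ density matrices, we place the origin at $I/n$ and take $L(\rho)=n\rho$.

**Corollary 2.** *Every admissible $\Phi$ on the $n\times n$ density matrices satisfies, for all states $\rho$ and $\sigma\succ0$,*
$$S_\Phi(\rho,\sigma)\le K_0\,n\,R(\Phi)\,\operatorname{tr}\rho(\log\rho-\log\sigma).\tag{12}$$

The Umegaki relative entropy is itself admissible, so it is the largest loss on quantum states. Here $\Phi$ need not be unitarily invariant, and $\rho$ and $\sigma$ need not commute.

### B. A prior set with no largest loss

Polytopes fall under Case 1, with $L$ diagonal. A polygon with infinitely many edges can behave differently, because logarithmic singularities on two edges add up at their common corner. The next lemma quantifies this.

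**Lemma 5.** *Let $\Phi$ be admissible, let $P\in U$, and suppose that $P+(N+1)v_\pm\in C$ for some $N>0$. Put $e=(v_++v_-)/2$ and $f=H[e,e]$. Suppose that $H[z,z]\le NE$ on the triangle with vertices $P$, $P+v_+$, $P+v_-$, for each $z\in\{v_+,v_-,(v_+-v_-)/2\}$. Then*
$$f(P+v_+)+f(P+v_-)\le f(P)+\int_0^1f(P+se)\,ds+2E.\tag{13}$$

**Proposition 4.** *Let $\alpha_n=2^{-n^2}$, $x_n=2^{-n^3}$ and $\gamma(x)=\sup_{n\ge1}\alpha_n(x-x_n)_+$. The body*
$$C_*=\{(x,y):\ |x|\le1,\ \gamma(x)\le y\le1\}$$
*has no largest loss. The same holds for $C_*\times[-1,1]^{d-2}$ in every dimension $d>2$.*

The proofs are in Appendices F and G.

## VII. Validation on the Euclidean ball

On the unit ball of $\mathbb R^d$, with $d\ge2$, all the quantities above have closed forms. Let
$$\Phi_B(p)=(1+|p|)\log(1+|p|)+(1-|p|)\log(1-|p|).$$
For $d=3$, this is $\Phi_L$ for the Pauli pencil $L(p)=I+p\cdot\vec\sigma$, whose eigenvalues are $1\pm|p|$. Since $\operatorname{tr}L(p)_-=\delta_C(p)$, Lemma 1 gives $S_{\Phi_B}=D_C$. A target and a line of predictions span at most three dimensions, so this identity and the admissibility of $\Phi_B$ hold for every $d$. We draw three conclusions.

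1. Since $R(\Phi_B)=2\log2$, Proposition 2 is sharp up to an absolute constant in every dimension. The prediction map of the largest loss is $z\mapsto\tanh(|z|/2)\,z/|z|$.

2. Let $|p|=r$, and let $v\perp p$ be a unit vector. The largest possible value of $H(p)[v,v]/R(\Phi)$ is of order $r^{-1}\log\frac{1+r}{1-r}$. The elementary estimates of Lemma 3 give only the order $1/(1-r)$.

3. Classical log losses cannot produce this logarithm. For $u(p)=1-\langle a,p\rangle$ with $|a|\le1$, the Hessian of $u\log u$ in the direction $v$ is $\langle a,v\rangle^2/u(p)\le2$. Hence no mixture of such generators with finite total mass is largest.

## VIII. Conclusion

The two conditions that PD learning places on a loss force it below one explicit divergence of the prior set. On spectrahedra, hyperbolic sections and smooth strongly convex bodies, an admissible loss is comparable to this divergence and so takes over the role of cross-entropy. On some other bodies no loss does.

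Three points remain unresolved. We have not characterized all bodies that have a largest loss. We do not know whether the factor $n$ in (12) can be removed. The constant $K_0$ given by our proof is large, and we have not tried to optimize it.

## Appendix for Proofs

### A. Proof of Lemma 3

*Conclusion 1.* The left side of (5) is the Hessian of $S_\Phi(q,\cdot)$ at $p$. It is affine in $q$, so positivity for $q\in U$ extends to $q\in C$. At $x=q+\lambda(p-q)$,
$$\frac{d}{d\lambda}\big[\lambda H(x)\big]=H(x)+\nabla^3\Phi(x)[x-q].$$
Hence (5) and (6) are equivalent.

*Conclusion 2.* Let $\chi$ be a smooth probability density with compact support in $U$, and set
$$\Phi_\eta(x)=\int\Phi((1-\eta)x+\eta z)\,\chi(z)\,dz .$$
Admissibility is preserved by affine substitutions and by averaging. Thus $\Phi_\eta$ is smooth and admissible, $R(\Phi_\eta)\le R(\Phi)$, and $\Phi_\eta\to\Phi$ in $C^1_{\rm loc}$ as $\eta\to0$.

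Suppose that the ball $B(x,2r)$ lies in $C$ and $|x'-x|\le r$. Applying (6) in both directions along the line through $x$ and $x'$ gives
$$\Big(1-\frac{|x-x'|}{2r}\Big)H_\eta(x')\preceq H_\eta(x)\preceq\Big(1+\frac{|x-x'|}{2r}\Big)H_\eta(x').$$
So $H_\eta(x)$ is comparable to the average of $H_\eta$ over $B(x,r)$. By the divergence theorem, this average is bounded in terms of $r$ and the gradient of $\Phi_\eta$ on that ball. The Hessians $H_\eta$ are therefore locally uniformly bounded, and by the display they are locally equi-Lipschitz. The Arzelà–Ascoli theorem gives convergence in $C^2_{\rm loc}$, and (6) passes to the limit.

*Conclusion 3.* For $p\neq0$, apply (6) to the segment from $0$ to $p/\|p\|_C$. This gives the first bound. It follows that
$$0\le S_\Phi(p,0)=\int_0^1(1-\lambda)H(\lambda p)[p,p]\,d\lambda\le H(0)[p,p].$$
Thus $\Phi$ is bounded and $R(\Phi)<\infty$.

If $p\pm v\in C$, then (6) gives $H(p+\lambda v)\succeq H(p)/(1+|\lambda|)\succeq H(p)/2$ for $|\lambda|<1$. Therefore
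$$R(\Phi)\ge\frac12\int_{-1}^1(1-|\lambda|)H(p+\lambda v)[v,v]\,d\lambda\ge\frac14H(p)[v,v].\qquad\blacksquare$$

### B. Proof of Lemma 4

The function $t\mapsto\delta_C(p+t(q-p))$ vanishes on $[0,1]$. For $t\notin[0,1]$,
$$2\int_0^1\frac{1-\lambda}{|t-\lambda|^3}\,d\lambda=\frac1{t^2|1-t|}.$$
Tonelli's theorem gives (7).

Put $\bar\delta(t)=\max_\pm\delta_C(p\pm tv)$. This function is even and convex, so for $t\ge0$ we have $t>T(s)$ exactly when $\bar\delta(t)>s$. Since $T^{-2}=2\int_T^\infty t^{-3}dt$, we obtain
$$\int_0^\infty T(s)^{-2}ds=2\int_0^\infty\bar\delta(t)\,t^{-3}dt .$$
The maximum of two nonnegative numbers lies between half their sum and their sum, which gives (8). $\blacksquare$

### C. Proof of Proposition 1

By Lemma 3, we may assume that $\phi$ is smooth. If $R(\phi)=0$, then $\phi$ is affine. Otherwise we scale so that $R(\phi)=1$. Write
$$h=\phi_{tt},\qquad \mu=\phi_{ts},\qquad f=\phi_{ss},\qquad I=\int_0^1w(s)^{-2}ds .$$
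Then $h_s=\mu_t$ and $\mu_s=f_t$. In this proof $K$ denotes absolute constants.

We use (6) in the following form. Let $P_0,P_1$ be interior points at distinct heights $r_0,r_1$. Suppose that the ray from $P_0$ through $P_1$ reaches a height $r'\in[0,1]$ beyond $P_1$, at an abscissa of modulus at most $w(r')$. Then
$$|r_1-r'|\,H(P_1)\preceq|r_0-r'|\,H(P_0).\tag{14}$$
Along the axis, (14) shows that $s\,h(0,s)$ and $b(s):=s\,f(0,s)$ are nondecreasing. It also shows that $h(0,s)\le2h(0,0)$ for $0\le s\le1/2$. Conclusion 3 of Lemma 3 gives
$$f(0,\tfrac12)\le16,\qquad b(\tfrac12)\le8,\qquad h(0,\tfrac12)\le4\,w(\tfrac12)^{-2}\le8I.$$

*Step 1: choice of scales.* Let $s_k=2^{-k}$. Put $a_0=1$ and $a_j=(b(s_j)-b(s_{j+1}))/8$ for $j\ge1$. Then $a_j\ge0$ and $\sum_j a_j\le2$. For $k\ge0$, define
$$\theta_k=2^{-10}\sum_{j\ge0}2^{-|k-j|/2}a_j,\qquad s_k^-=\theta_ks_k,\qquad s_k^+=s_k/\theta_k .$$
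These numbers satisfy
$$2^{-10-k/2}\le\theta_k\le2^{-9},\qquad \sum_k\theta_k\le12\cdot2^{-10},\qquad a_j\le2^{11}\theta_k\ \text{ for }|j-k|\le2 .$$
Also $2^{-1/2}\le\theta_{k+1}/\theta_k\le2^{1/2}$. Hence $s^\pm_{k+1}\le2^{-1/2}s_k^\pm$, and $s_k^+\le1$ for $k\ge20$.

Put $\epsilon_k^\pm=s_k^\pm/w(s_k^\pm)^2$, where $\epsilon_k^+$ is used only for $k\ge20$. Since $w$ is nondecreasing, $\epsilon_k^\pm\le4\int_{s_{k+1}^\pm}^{s_k^\pm}w^{-2}$. Therefore
$$\sum_k\epsilon_k^-\le4I,\qquad\sum_{k\ge20}\epsilon_k^+\le4I.\tag{15}$$

*Step 2: the derivative $f_t$.* Fix $k\ge3$, drop the index from $s_k,\theta_k,s_k^-$, and let $|t|\le w(s^-)/2$. Apply (5) at $(t,r)$, for $s\le r\le2s$, with the two targets $(t\pm w(s^-)/2,\ s^-)$. This gives
$$\tfrac12w(s^-)\,|f_t(t,r)|\le\partial_r\big[(r-s^-)f(t,r)\big].$$
The ray from $(0,4s)$ through $(t,2s)$ and the ray from $(t,s)$ through $(0,s/2)$ both reach the height $s^-$ at abscissas of modulus at most $2|t|$. By (14),
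$$(2s-s^-)f(t,2s)\le b(4s),\qquad (s-s^-)f(t,s)\ge(1-2\theta)\,b(s/2).$$
Moreover, $b(4s)-b(s/2)=8(a_{k-2}+a_{k-1}+a_k)\le K\theta$. Integrating in $r$, we obtain
$$\int_{s_k}^{2s_k}|f_t(t,r)|\,dr\le\frac{K\theta_k}{w(s_k^-)}=K\sqrt{\epsilon_k^-/s_k^+}.\tag{16}$$

*Step 3: the mixed derivative $\mu$.* Keep $k\ge3$ and $|t|\le w(s_k^-)/2$. The ray from $(0,1/2)$ through $(t,1/4)$ reaches the height $1/8$ at the abscissa $3t/2$. By (14), $H(t,1/4)\preceq3H(0,1/2)$, so
$$|\mu(t,\tfrac14)|\le\sqrt{h(t,\tfrac14)f(t,\tfrac14)}\le K\sqrt I .$$
The sequence $s_j^-$ is decreasing, so (16) applies to this $t$ at every index $3\le j\le k$. Since $\mu_s=f_t$, for $s_k\le r\le1/4$ we get
$$|\mu(t,r)|\le M_k:=K\sqrt I+K\sum_{j=3}^k\sqrt{\epsilon_j^-/s_j^+}.\tag{17}$$

*Step 4: one increment of $h$.* Fix $k\ge20$, drop the index again, and set
$$\omega=\tfrac12\min\{w(s^-),\ \theta\,w(s^+)\}.$$
Let $|t|\le\omega$. The ray from $(t,s)$ through $(0,2s)$ and the ray from $(0,4s)$ through $(t,8s)$ both reach the height $s^+$ at abscissas of modulus at most $|t|/\theta\le w(s^+)$. By (14),
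$$(1-2\theta)\,h(0,2s)\le h(t,s),\qquad h(t,8s)\le(1+16\theta)\,h(0,4s).$$
Using $h(0,r)\le2h(0,0)$, we obtain
$$h(0,2s)-h(0,4s)\le36\,\theta\,h(0,0)+h(t,s)-h(t,8s).$$
Now average over $t\in[-\omega,\omega]$. Since $h_s=\mu_t$,
$$\int_{-\omega}^{\omega}\big[h(t,s)-h(t,8s)\big]dt=-\int_s^{8s}\big[\mu(\omega,r)-\mu(-\omega,r)\big]dr\le14\,s\,M_k .$$
The definitions also give
$$\frac s\omega\le\frac{2s}{w(s^-)}+\frac{2s^+}{w(s^+)}=2\sqrt{s^+}\Big(\sqrt{\epsilon_k^-}+\sqrt{\epsilon_k^+}\Big).$$
Therefore
$$h(0,s_{k-1})-h(0,s_{k-2})\le36\,\theta_k\,h(0,0)+14\Big(\sqrt{\epsilon_k^-}+\sqrt{\epsilon_k^+}\Big)\sqrt{s_k^+}\,M_k.\tag{18}$$

*Step 5: summation.* For $j\le k$ we have $s_k^+/s_j^+\le2^{-(k-j)/2}$. By (17),
$$\sqrt{s_k^+}\,M_k\le K\sqrt{s_k^+I}+K\sum_{j=3}^k2^{-(k-j)/4}\sqrt{\epsilon_j^-}.$$
By (15) and Young's convolution inequality, this sequence has $\ell^2$ norm at most $K\sqrt I$ over $k\ge20$. Sum (18) over $k\ge20$. The left side telescopes, and $h(0,s_k)\to h(0,0)$. The Cauchy–Schwarz inequality, (15), and the bound $36\cdot12\cdot2^{-10}<1/2$ give
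$$h(0,0)-h(0,s_{18})\le\tfrac12h(0,0)+KI .$$
Finally, $h(0,s_{18})\le2^{17}h(0,1/2)\le KI$. Hence $h(0,0)\le KI$. $\blacksquare$

### D. Proof of Proposition 2

Fix $p\in U$ and $v\ne0$, and let $T$ be as in Lemma 4. Put
$$\phi(t,s)=\Phi\big((1-s/2)p+tv\big),\qquad w(s)=\tfrac12T(s/2).$$
Let $0\le s\le1$ and $|t|\le w(s)$. Then $(1-s/2)p+tv=(1-s/2)(p+t'v)$ with $|t'|\le T(s/2)$. The gauge of this point is at most $(1-s/2)(1+s/2)\le1$.

Let $\Omega$ be the preimage of $C$ under this affine map, intersected with a large square. It satisfies the hypotheses of Proposition 1. The function $\phi$ is admissible on $\Omega$, and $R(\phi)\le R(\Phi)$. By (8),
$$\int_0^1w(s)^{-2}ds=8\int_0^{1/2}T(s)^{-2}ds\le8\,G_C(p,v).$$
Since $\phi_{tt}(0,0)=H(p)[v,v]$, inequality (9) gives the first bound in (10). The second follows from (7) and Taylor's formula
$$S_\Phi(q,p)=\int_0^1(1-\lambda)\,H(p+\lambda(q-p))[q-p,q-p]\,d\lambda .\qquad\blacksquare$$

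### E. Proof of Proposition 3

*Case 1.* The divergence $S_{\Phi_L}(q,p)$ is the left side of (2) with $X=L(q)$ and $Y=L(p)$. It is convex in $p$ because the logarithm is operator concave. Since $L(0)=I$, we have $\delta_C(x)=(-\lambda_{\min}(L(x)))_+$. Thus
$$\delta_C(x)\le\operatorname{tr}L(x)_-\le m\,\delta_C(x),$$
and (11) follows from Lemma 1.

*Case 2.* Restrict all Hessians of $F$ to the directions $(0,v)$. The function $\Phi_F$ is $C^3$. Substituting $\lambda=1/(1+s)$ and using homogeneity, its Hessian is
$$H(p)=\int_0^1\nabla^2F(1,\lambda p)\,d\lambda=\widehat H(1,p),\qquad\text{where }\ \widehat H(x)=\int_0^\infty\nabla^2F\big(x+(s,0)\big)\,ds .$$
By Lemma 2, $\widehat H$ is homogeneous of degree $-1$ and decreasing in the order of the cone. Hence
$$\lambda H(\lambda p+(1-\lambda)q)=\widehat H\Big((1,p)+\tfrac{1-\lambda}\lambda(1,q)\Big)\preceq H(p),$$
so $\Phi_F$ is admissible.

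The points $(1+s,p\pm tv)$ both lie in the cone exactly when $|t|\le T(s)$. Conclusion 3 of Lemma 2 therefore gives $\nabla^2F(1+s,p)[v,v]\ge T(s)^{-2}$. By (8), $H(p)[v,v]\ge G_C(p,v)/2$. Taylor's formula and (7) complete this case.

*Case 3.* Here constants $K$ may depend on $u$. Let $\Gamma=-\nabla^2u$, so that $\Gamma\succeq\kappa I$ on $C$ for some $\kappa>0$. Fix $p\in U$, $q\in C$ and a unit vector $v$. Put
$$z=q-p,\qquad \nu=\langle\nabla u(p),v\rangle,\qquad \Lambda=u(p)+\langle\nabla u(p),z\rangle .$$
Strong concavity and $u(q)\ge0$ give $\Lambda\ge\kappa|z|^2/2$.

For the function $u\log u-u$, the Hessian at $p$ in the direction $v$ is $\nu^2/u+\log(1/u)\,\Gamma[v,v]$. The left side of (5) in that direction is
$$\frac{\Lambda\nu^2}{u^2}+\frac{2\nu\,\Gamma[v,z]}{u}+\Big(\frac\Lambda u-1+\log\frac1u\Big)\Gamma[v,v]-\log\frac1u\cdot\partial_z\Gamma[v,v].$$
This is at least
$$\Big(\frac\kappa2\frac{\nu^2|z|^2}{u^2}-K\frac{|\nu||z|}{u}\Big)+\Big(\frac{\kappa^2}2\frac{|z|^2}{u}-K|z|\log\frac1u\Big)-K .$$
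Completing squares bounds the first bracket below by $-K$ and the second by $-Ku\log^2(1/u)\ge-K$. Adding $M|p|^2/2$ with $M$ large therefore gives an admissible function.

Concavity along the ray from $0$ gives $\delta_C(x)\le(-u(x))_+/u(0)$. For $|t|\le1$, Taylor's formula then yields
$$\delta_C(p+tv)\le K\big(|\nu t|-u(p)/2\big)_++K\big(Kt^2-u(p)/2\big)_+ .$$
For $|t|>1$, we have $\delta_C(p+tv)\le K|t|$. Integrating against $|t|^{-3}$ gives
$$G_C(p,v)\le K\Big(\frac{\nu^2}{u}+\log\frac1u+1\Big).$$
The right side is at most a constant times the Hessian of $u\log u-u+M|p|^2/2$ in the direction $v$. Taylor's formula and (7) complete this case.

*Case 4.* Place the origin in both interiors. Then $\delta_{C_1\cap C_2}=\max(\delta_{C_1},\delta_{C_2})$, so $D_{C_1\cap C_2}\le D_{C_1}+D_{C_2}$. Restrictions and sums of admissible functions are admissible. $\blacksquare$

### F. Proof of Lemma 5

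By Lemma 3 it suffices to treat smooth $\Phi$. For $x$ in the triangle, the points $x+Nv_\pm$ lie in $C$. Hence (5) gives $\nabla^3\Phi(x)[v_\pm,z,z]\le E$ for each of the three listed vectors $z$.

Let $B=-\partial_e\Phi$. On the triangle, $\nabla^2B[z,z]\ge-E$ for those vectors. By the symmetry of third derivatives,
$$\nabla^2B[v_+,v_-]=-\tfrac12\nabla^3\Phi[v_-,v_+,v_+]-\tfrac12\nabla^3\Phi[v_+,v_-,v_-]\ge-E .$$
Write $P_\pm=P+v_\pm$ and $\partial_\pm=\partial_{v_\pm}$. Integration along the sides of the triangle gives
$$\partial_\mp B(P_\pm)\ge\partial_\mp B(P)-E,\qquad \partial_\pm B(P_\pm)\ge B(P_\pm)-B(P)-E/2,$$
$$B(P_+)+B(P_-)\ge2B(P+e)-E .$$
Add these five inequalities and use $\partial_+B+\partial_-B=-2f$. We obtain
$$-2f(P_+)-2f(P_-)\ge-2f(P)+2\big(B(P+e)-B(P)\big)-4E .$$
Since $B(P+e)-B(P)=-\int_0^1f(P+se)\,ds$, this is (13). $\blacksquare$

### G. Proof of Proposition 4

Let $\Phi_0$ be admissible on $C_*$, and write $g=\partial_y^2\Phi_0$. By (6), the function $b(y)=y\,g(0,y)$ is nondecreasing. Let $b_*\in[0,\infty)$ be its limit as $y\to0$.

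Put $y_n=\alpha_nx_n$ and $u_n(x,y)=y-\alpha_n(x-x_n)$. Then $0\le u_n\le2$ on $C_*$. For $x\le x_{n-1}$,
$$\gamma(x)\le\max\{\alpha_n(x-x_n),\ \alpha_{n+1}x_+\}.\tag{19}$$
Fix $\tau\in(0,1/2)$. All limits below are taken as $n\to\infty$. We apply Lemma 5 with
$$P=(x_n,\tau y_n),\qquad v_-=(-x_n,0),\qquad v_+=(x_n,y_n),\qquad N=x_{n-1}/x_n-2 .$$
Thus $e=(0,y_n/2)$, $P_-=(0,\tau y_n)$ and $u_n(P_+)=\tau y_n$.

*The error term.* For large $n$ we have $\alpha_{n+1}/\alpha_n\le\tau/2$. By (19), the points $P+\lambda v_\pm$ with $0\le\lambda\le N+1$ then lie in $C_*$, at height at least $\tau y_n/2$ above the graph of $\gamma$. By convexity, so does the triangle of Lemma 5. Its distance from $\partial C_*$ is therefore at least $\tau y_n/4$.

Conclusion 3 of Lemma 3, applied with any fixed interior point as the origin, shows that the Hessian is $O(1/y_n)$ on this triangle. We may take $E=O(x_n^2/(Ny_n))$. Consequently,
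$$E/y_n=O\big(\alpha_n^{-2}/N\big)=O\big(2^{-n^2+3n}\big)\to0 .$$

*The right side of (13).* Let $t_n=\sqrt{y_n}$ and $y_n'=\gamma(x_n/(1-t_n))$. By (19), $y_n'=o(y_n)$. For $\tau y_n\le y\le y_n$, the ray from $(0,t_n)$ through $(x_n,y)$ reaches the height $y_n'$ at an abscissa in $[0,x_n/(1-t_n)]$. That point lies in $C_*$. By (6),
$$(y-y_n')\,g(x_n,y)\le t_n\,g(0,t_n)=b(t_n).$$
Hence $y\,g(x_n,y)\le b_*+o(1)$, uniformly for $y$ in this range.

*Conclusion.* Multiply (13) by $4\tau/y_n$. This gives
$$b(\tau y_n)+u_n(P_+)\,g(P_+)\le b_*\Big(1+2\tau\log\big(1+\tfrac1{2\tau}\big)\Big)+o(1).$$
Since $b(\tau y_n)\ge b_*$,
$$\limsup_{n\to\infty}\ u_n(P_+)\,g(P_+)\le2b_*\,\tau\log\big(1+\tfrac1{2\tau}\big).$$
The right side tends to $0$ as $\tau\to0$. We can therefore choose indices $n_j$ and interior points $p_j$ with $u_{n_j}(p_j)\,g(p_j)\le4^{-j}$.

Each function $u_n\log u_n$ is admissible, because its Hessian $\nabla u_n\nabla u_n^\top/u_n$ satisfies (6). The series
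$$\Phi=\sum_{j\ge1}2^{-j}u_{n_j}\log u_{n_j}$$
converges locally uniformly in the interior, together with all its derivatives, so $\Phi$ is admissible. It satisfies
$$\partial_y^2\Phi(p_j)\ge\frac{2^{-j}}{u_{n_j}(p_j)}>0\qquad\text{and}\qquad g(p_j)\le2^{-j}\,\partial_y^2\Phi(p_j).$$
An inequality $S_\Phi\le cS_{\Phi_0}$ would imply the same inequality for the Hessians, which fails at $p_j$ once $2^j>c$. Thus $\Phi_0$ does not generate a largest loss.

For $C_*\times[-1,1]^{d-2}$, apply this argument to the restriction of $\Phi_0$ to $C_*\times\{0\}$, and let $\Phi$ be constant in the other coordinates. $\blacksquare$
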